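# An Error–Size–Query Trade-off for Learning Deterministic Weighted Automata from Inexact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted $\mathbf{L}^*$ algorithm of Pasti et al. (2024) learns an $N$-state deterministic weighted automaton in polynomial time from an exact oracle. We consider an oracle whose log-weights are only within $\eta$ of those of such an automaton. The learner must come within $\alpha\eta$ of the oracle, with $\alpha\ge1$, on all strings of length at most $M$. It may ask $Q$ queries and use deterministic hypotheses with $S$ states. For positive languages, $N\ge M^3$, and $S,Q$ above a fixed polynomial in $N|\Sigma|$, we prove that the best factor attainable with unlimited computation is
$$\alpha=\Theta\left(1+\frac{M\log|\Sigma|\,\log N}{\log S\,\log Q}\right).$$
The lower bound is unconditional and covers randomized learners. Determinism is essential to it: for $\eta\le 1/(20M)$, nondeterministic hypotheses attain constant $\alpha$ with polynomially many queries and states.

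## 1 Introduction

Angluin's (1987) $\mathbf{L}^*$ algorithm learns regular languages from membership and equivalence queries. Pasti et al. (2024) extend it to weighted deterministic finite-state automata (WDFSAs) over a semifield by merging prefixes whose right languages are proportional. Their running time is $\mathcal O(N^5M^2|\Sigma|^2)$, where $N$ counts the states of the target and $M$ bounds the length of counterexamples. They suggest letting a language model play the oracle, while noting that it need not be a small automaton. We ask how much of their guarantee survives when the model is very close to a small automaton on every string.

Several extraction algorithms are designed for such models. Weiss et al. (2019) compare next-symbol distributions up to a tolerance, Carrasco et al. (2024) study the relations that such comparisons induce, and Baumgartner and Verwer (2024) query string probabilities. Golowich et al. (2025) learn models of approximately low logit rank in total variation, with a hypothesis that is not a finite automaton. On the negative side, Balcázar et al. (1994) and Kruger et al. (2023) prove query lower bounds for exact oracles. Balle et al. (2010) prove one for probabilistic automata under a variant of statistical queries. We know of no earlier lower bound on the *error* that a learner with weight and equivalence queries must incur relative to the best small WDFSA.

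We prove such a bound, and we match it when $N\ge M^3$ and the budgets are at least a fixed polynomial. For a binary alphabet, $N=M^3$ and positive languages, the consequences are as follows.

- Polynomial-time learners must amplify the oracle's error by a factor of order $M/\log M$, and this factor is attainable.
- Any constant amplification $\alpha\ge10$ costs $\exp\Theta(\sqrt{M\log M})$ in queries plus states. If either resource is polynomial, the other must be $2^{\Omega(M)}$.
- For $\eta\le1/(20M)$, nondeterministic hypotheses attain amplification $50$ with polynomially many queries and states.

Our lower bound uses Angluin's (1990) approximate fingerprints and the classical gap between randomized and deterministic equality testing (Kushilevitz and Nisan, 1997). Membership queries normally defeat such arguments for automata. We show that a small error conceals hash collisions from these queries, while the errors of a hypothesis add up along the string. Our upper bound uses the halving scheme of Hegedüs (1995) and Hellerstein et al. (1996), with sampled majority votes as in Bshouty et al. (1996). The new step is to turn a vote among real weights into a small WDFSA.

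## 2 Nearly Regular Weighted Languages

**Strings and Languages.** We fix an alphabet $\Sigma$ of size $k\ge2$, integers $N\ge1$ and $M\ge2$, and a real $\eta>0$. The empty string is $\varepsilon$, and logarithms without a base are natural. A weighted language $L\colon\Sigma^*\to\mathbb R_{\ge0}$ is **positive** if it is never zero, as is the case for softmax models. It is a **language model** if its values sum to one.

**Weighted Automata.** A weighted finite-state automaton (WFSA) $\mathcal A$ has nonnegative initial, arc and final weights. Its language $L_{\mathcal A}$ multiplies them along a path and sums over the paths that yield a string. We write $f_{\mathcal A}=\log L_{\mathcal A}$, with $\log 0=-\infty$. A **WDFSA** has one initial state and at most one arc for each state and symbol. If its language is positive and $u,u'$ reach the same state, then
$$f_{\mathcal A}(uv)-f_{\mathcal A}(u)=f_{\mathcal A}(u'v)-f_{\mathcal A}(u')\qquad\text{for all }v. \tag{1}$$
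This is the homothetic equivalence of Pasti et al. (2024). A WDFSA never sums over paths, so our results on WDFSAs also hold in the log and tropical semifields.

**Inexact Oracles.** A positive language $L$ is **$(N,\eta)$-regular** if some WDFSA $\mathcal G$ with at most $N$ states satisfies $|\log L(w)-f_{\mathcal G}(w)|\le\eta$ for all $w\in\Sigma^*$. An oracle for $L$ with **tolerance** $\tau$ answers two kinds of query.

1. **Membership query:** given $w$, it returns $L(w)$.
2. **Equivalence query:** given $\mathcal A$, it returns some $w\in\Sigma^{\le M}$ with $|f_{\mathcal A}(w)-\log L(w)|>\tau$. If there is none, it accepts.

**Learners.** An **$(\alpha,S,Q)$-learner** knows all the parameters and may be randomized. It asks at most $Q$ queries in total, and its hypotheses are WDFSAs with at most $S$ states. Against every oracle with tolerance $\alpha\eta$ for an $(N,\eta)$-regular language, it gets a hypothesis accepted with probability at least $1/2$. We call $\alpha\ge1$ its **amplification**. Note that $\mathcal G$ itself would be accepted at $\alpha=1$. We do not limit computation. A learner that runs in time $T$ and writes out its hypotheses has $S,Q\le T$.

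## 3 A Lower Bound

The construction has positive integer parameters $\ell,B,C,p$, with $p\ge2$ and $B(2\ell+1)\le M$, and a real parameter $\beta>0$.

**Marked prefixes.** Fix distinct symbols $a,b$. Let $\pi$ be the distribution on $\Sigma$ with $\pi(a)=e^{-\beta}/k$, $\pi(b)=(2-e^{-\beta})/k$, and $\pi(c)=1/k$ for all other $c$. Since $2-e^{-\beta}\le e^\beta$, we have $|\log(k\pi(c))|\le\beta$ for every $c$.

Any set of **marked** strings defines a positive language model. After a prefix $u$, the model stops with probability $1/M$. Otherwise it draws the next symbol from $\pi$ if $u$ is marked, and uniformly if not. If two markings differ on at most $t$ prefixes of $w$, the two log-weights of $w$ differ by at most $t\beta$.

**Matches and collisions.** For $j\le B$, $i\le\ell$ and $c\in\Sigma$, choose $\phi_{j,i}(c)\in\mathbb Z_p$ independently and uniformly. For $x\in\Sigma^\ell$, put $\phi_j(x)=\sum_i\phi_{j,i}(x_i)$. This is a standard universal hash (Carter and Wegman, 1979): for $x\ne y$, the difference $\phi_j(x)-\phi_j(y)$ is uniform.

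Consider a string $uxy$ with $|u|=(j-1)(2\ell+1)$, $1\le j\le B$ and $x,y\in\Sigma^\ell$. It is a **match** if $x=y$. It is a **collision** if $x\ne y$ and $\phi_j(x)=\phi_j(y)$. We define three language models.

1. $L_0$ marks the matches. It does not depend on $\phi$.
2. $G_\phi$ marks the matches and all collisions.
3. $L_\phi$ marks the matches and those collisions that have at least $C$ collisions among their proper prefixes.

A string is **quiet** if at most $C$ of its prefixes are collisions.

**Lemma 1** (The hash is hidden).

*(i) $L_\phi$ is $(Mp,C\beta)$-regular.*

*(ii) $L_\phi(w)=L_0(w)$ for every quiet $w$.*

*(iii) A fixed string fails to be quiet with probability at most $(B/p)^{C+1}$.*

*Proof.* (i) A WDFSA for $G_\phi$ stores the position and one residue in $\mathbb Z_p$. In each block of $2\ell+1$ symbols it starts from zero, adds the hash values of the first $\ell$ symbols, and subtracts those of the next $\ell$. It uses $\pi$ for the last symbol exactly when the residue is zero. After $B$ blocks it enters an absorbing state. This takes at most $1+(M-1)p+1\le Mp$ states. Along any string, the markings of $L_\phi$ and $G_\phi$ differ only at the first $C$ collisions.

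(ii) No collision among the prefixes of a quiet string is marked in $L_\phi$.

(iii) The $B$ blocks produce collisions independently, each with probability at most $1/p$. Take a union bound over the sets of $C+1$ blocks. ∎

**Lemma 2** (Errors add up). *If a WDFSA $\mathcal A$ has fewer than $k^\ell$ states, then $|f_{\mathcal A}(w)-\log L_0(w)|\ge B\beta/2$ for some $w\in\Sigma^{\le M}$.*

*Proof.* If $L_{\mathcal A}$ vanishes somewhere on $\Sigma^{\le M}$, we are done. Otherwise put $E=f_{\mathcal A}-\log L_0$. For $j=0,\dots,B$ we construct strings $u_j,v_j$ of length $j(2\ell+1)$ that reach the same state and satisfy $E(u_j)-E(v_j)\ge j\beta$. Then $u_B$ or $v_B$ proves the lemma.

Start with $u_0=v_0=\varepsilon$. Suppose that $u_j,v_j$ reach the state $q$, with $j<B$. For a block $z\in\Sigma^{2\ell+1}$, put
$$\Delta(z)=E(u_jz)-E(u_j)=E(v_jz)-E(v_j).$$
The two differences agree because the change in $f_{\mathcal A}$ depends only on $q$ and $z$, and the change in $\log L_0$ depends only on $z$.

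By pigeonhole, two distinct $x,y\in\Sigma^\ell$ lead from $q$ to the same state. We claim that
$$\big[\Delta(xxa)-\Delta(yxa)\big]+\big[\Delta(yya)-\Delta(xya)\big]=2\beta.$$
On these four blocks, the contribution of $\mathcal A$ is a function of the first $\ell$ symbols plus a function of the rest, so it cancels. The contribution of $-\log L_0$ is constant, except for an extra $\beta$ on each of the two matches.

One bracket is therefore at least $\beta$. Its two blocks lead from $q$ to the same state. Append the first to $u_j$ and the second to $v_j$. ∎

**Theorem 1** (Lower bound). *Let $\nu=N/M^2\ge2$, $S\ge k$, $Q\ge N$ and $\alpha\ge1$. For every $\eta>0$, every $(\alpha,S,Q)$-learner satisfies*
$$\alpha\cdot\log_kS\cdot\log_\nu Q\ \ge\ M/40.$$
*This holds even if the oracle's language is promised to be a language model.*

*Proof.* Suppose that the inequality fails. Set
$$\ell=\lfloor\log_kS\rfloor+1,\quad B=\Big\lfloor\frac M{2\ell+1}\Big\rfloor,\quad C=\lceil\log_\nu Q\rceil,\quad p=\Big\lfloor\frac NM\Big\rfloor,\quad\beta=\frac\eta C.$$
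Then $2\ell+1\le5\log_kS<M$, so $B\ge M/(10\log_kS)$. Also $C\le2\log_\nu Q$. Hence
$$\frac{B\beta}2\ge\frac{M\eta}{40\log_kS\,\log_\nu Q}>\alpha\eta. \tag{2}$$
By Lemma 1(i), every $L_\phi$ is $(N,\eta)$-regular. We have $B\le M/3$ and $p\ge N/(2M)$. By Lemma 1(iii), a fixed string fails to be quiet with probability at most
$$\Big(\frac2{3\nu}\Big)^{C+1}\le\frac1{3Q}. \tag{3}$$

For each hypothesis $\mathcal A$, let $w_{\mathcal A}$ be the lexicographically first maximizer of $|f_{\mathcal A}-\log L_0|$ on $\Sigma^{\le M}$. It does not depend on $\phi$. The oracle $\mathbb O_\phi$ answers membership queries by $L_\phi$. Given $\mathcal A$, it returns $w_{\mathcal A}$ if that string is quiet. This is a valid counterexample by Lemma 1(ii), Lemma 2 and (2). Otherwise it returns a counterexample of largest error, or accepts if there is none.

Fix the learner's random choices. Consider the reference run in which membership queries are answered by $L_0$ and each hypothesis $\mathcal A$ receives $w_{\mathcal A}$. This run involves at most $Q$ strings, all independent of $\phi$. By (3), they are all quiet with probability at least $2/3$. In that event, induction on the queries shows that the run against $\mathbb O_\phi$ equals the reference run, so nothing is accepted.

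Averaging over the learner's choices gives a fixed $\phi$ against which it succeeds with probability at most $1/3$, a contradiction. ∎

**Stronger oracles.** The proof is unchanged if each answer also reveals the next-symbol distribution after every prefix of its string, since these agree with $L_0$ on quiet strings. Nor does it depend on marginal counterexamples. We have $|\log L_\phi-\log L_0|\le B\beta$ everywhere, so each counterexample from $\mathbb O_\phi$ has at least a third of the largest error on $\Sigma^{\le M}$.

## 4 Rounded Hankel Automata

In the lower bound, most of the automata for $G_\phi$ are close to $L_0$ on any given string. We now bound how far a function with this property can be from a small WDFSA.

**Grid automata.** Put $\gamma=\eta/M$. A **grid automaton** $g$ is a complete deterministic automaton on the states $1,\dots,N$, started in state $1$. It has an initial value and arc values in $\gamma\mathbb Z$. We write $g(w)$ for the initial value plus the values of the arcs that $w$ traverses.

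**Definition 1.** Let $F\colon\Sigma^{\le M}\to\mathbb R$. A grid automaton $g$ is **accurate** on $w$ if $|g(w)-F(w)|\le4\eta$. We call $F$ a **$\delta$-consensus** of a nonempty finite set $\mathcal C$ of grid automata if, on each $w\in\Sigma^{\le M}$, at most $\delta|\mathcal C|$ members are inaccurate.

**Signatures.** The **signature** of $w$ under $g$ consists of the state that $w$ reaches and the residue of $g(w)$ modulo $20\eta$. There are at most $K=20NM$ signatures. The signature of $wc$ is determined by that of $w$ and the symbol $c$.

Let $d(y,y')$ be a multiple of $20\eta$ nearest to $F(y)-F(y')$. It serves as a rounded homothety factor. If $y,y'$ have the same signature under $g$, and $g$ is accurate on both, then
$$g(yv)-g(y'v)=g(y)-g(y')=d(y,y')\qquad\text{for all }v. \tag{4}$$
Indeed, the states agree, and $g(y)-g(y')$ is a multiple of $20\eta$ within $8\eta$ of $F(y)-F(y')$. Recovering a number from a residue and an estimate is familiar from coset coding (Zamir et al., 2002). Here it lets us multiply many homothety factors without accumulating error.

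**Theorem 2** (Determinizing a consensus). *Let $r,s\ge1$ be integers and $\delta=(32K^2k^{2s})^{-5}$. If $F$ is a $\delta$-consensus of some $\mathcal C$, there is a WDFSA $\mathcal A_F$ with at most $(M+1)K^r$ states such that*
$$|f_{\mathcal A_F}(w)-F(w)|\le8\eta\Big\lceil\frac M{rs}\Big\rceil\qquad\text{for all }w\in\Sigma^{\le M}.$$

*Proof.* The states will be sets of prefixes $P_t\subseteq\Sigma^t$ for $0\le t\le M$, with $P_0=\{\varepsilon\}$ and $|P_t|\le K^r$. We build them in consecutive windows of $rs$ positions.

*(1) Sampling.* Let $t_0<M$ be a multiple of $rs$, suppose that $P_{t_0}$ is built, and put $t_1=\min(t_0+rs,M)$. Let
$$X=\{ux: u\in P_{t_0},\ |x|\le t_1-t_0\},$$
so that $|X|\le2(Kk^s)^r$. For each ordered pair $y,y'\in X$ of equal length, choose a suffix $v_{y,y'}$ that maximizes
$$|F(yv)-d(y,y')-F(y'v)|\quad\text{over }v\in\Sigma^{\le M-|y|}.$$
Let $Y$ consist of $X$ and all the strings $yv_{y,y'}$ and $y'v_{y,y'}$. Then $|Y|\le3|X|^2\le12(K^2k^{2s})^r$.

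Now draw $g_1,\dots,g_r$ from $\mathcal C$ independently and uniformly, afresh for this window. On a fixed string, at least $r/5$ of them are inaccurate with probability at most
$$2^r\delta^{r/5}=(16K^2k^{2s})^{-r}.$$
Since $12\cdot16^{-r}<1$, some sample avoids this event on all of $Y$. Fix it. Then *for any five strings of $Y$, some $g_i$ is accurate on all five.*

*(2) States and weights.* Call two strings of $X$ equivalent if they have the same length and the same signature under every $g_i$. For $t_0<t\le t_1$, let $P_t$ contain one representative of each class of length $t$. Write $\bar y$ for the representative of $y$. For $u\in P_{t-1}$ and $c\in\Sigma$, add an arc labelled $c$ from $u$ to $\overline{uc}$ with log-weight $d(uc,\overline{uc})$. The initial state is $\varepsilon$, with log-weight $0$. Every state $u$ has final log-weight $F(u)$.

*(3) Weights compose exactly within a window.* Let $u\in P_{t_0}$ and $y=ux\in X$ with $x\ne\varepsilon$. We claim that reading $x$ from $u$ leads to $\bar y$ with total log-weight $d(y,\bar y)$.

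For $|x|=1$ this is the definition. Suppose that it holds for $y$, let $yc\in X$, and put $z=\bar y$. The strings $yc$ and $zc$ are equivalent, so they have a common representative $z'$. Choose a sampled $g$ that is accurate on $y,z,yc,zc,z'$. By (4),
$$d(y,z)+d(zc,z')=\big[g(yc)-g(zc)\big]+\big[g(zc)-g(z')\big]=d(yc,z').$$
This proves the claim for $yc$.

*(4) Each window costs at most $8\eta$.* For $y\in X$ with $|y|>t_0$, and every $v\in\Sigma^{\le M-|y|}$, we claim that
$$|F(yv)-d(y,\bar y)-F(\bar yv)|\le8\eta. \tag{5}$$
It suffices to check the maximizer $v=v_{y,\bar y}$. Choose a sampled $g$ that is accurate on $y,\bar y,yv,\bar yv$. Then (4) gives $d(y,\bar y)=g(yv)-g(\bar yv)$, and accuracy gives (5).

*(5) Summing over windows.* Cut $w\in\Sigma^{\le M}$ into pieces $x_1,\dots,x_m$ of length $rs$, the last possibly shorter. Put $u_0=\varepsilon$ and $u_j=\overline{u_{j-1}x_j}$, using the representatives of the $j$th window. By step (3),
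$$f_{\mathcal A_F}(w)=\sum_{j=1}^m d(u_{j-1}x_j,u_j)+F(u_m).$$
Apply inequality (5) with $y=u_{j-1}x_j$ and $v=x_{j+1}\cdots x_m$. The expressions inside the absolute values sum to $F(w)-f_{\mathcal A_F}(w)$, and $m\le\lceil M/(rs)\rceil$. ∎

## 5 A Matching Algorithm

Let $f=\log L$ for the oracle's language $L$. The learner keeps a set of candidate grid automata. It asks membership queries until their median is a consensus, and then submits the automaton of Theorem 2.

### 5.1 The Learning Algorithm

**Candidates.** The **increments** of $w$ are the numbers $f(uc)-f(u)$, where $uc$ is a prefix of $w$ and $c\in\Sigma$. We assume no bound on the weights, so the learner keeps a set $V$ of observed increments. The set $\mathrm{Cand}(V)$ contains every grid automaton such that

1. its initial value is within $2\eta$ of $f(\varepsilon)$, and
2. each arc value is $0$ or within $7\eta$ of a member of $V$.

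**Algorithm 1.** The parameters are $r$ and $s$, and $\delta$ is as in Theorem 2.

```
 1  query f(ε);  V ← ∅;  C ← Cand(V)
 2  while true:
 3      F ← pointwise lower median of C on strings of length ≤ M
 4      if F is not a δ-consensus of C:
 5          w ← a string of length ≤ M on which more than δ|C|
                members of C are inaccurate
 6      else:
 7          submit A_F;  if it is accepted, return it
 8          w ← the counterexample
 9      query f on every prefix of w
10      if an increment of w is more than 4η from every member of V:
11          add one such increment to V;  C ← Cand(V)
12      else:
13          C ← { g in C : |g(w) − f(w)| ≤ 2η }
```

Lines 3–7 are carried out by exhaustive search.

**Theorem 3** (Upper bound). *Let $r,s\ge1$ be integers and $\alpha\ge8\lceil M/(rs)\rceil+2$. Algorithm 1 is a deterministic $(\alpha,S,Q)$-learner with*
$$S=(M+1)(20NM)^r,\qquad Q=(NMk^s)^{\mathcal O(1)}.$$

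*Proof.* See App. A. ∎

**Corollary 1** (The trade-off). *There is an absolute constant $c$ such that the following holds for $N\ge M^3$ and $S,Q\ge(kN)^c$. The infimum of the $\alpha\ge1$ for which an $(\alpha,S,Q)$-learner exists is*
$$\Theta\left(1+\frac{M\log k\,\log N}{\log S\,\log Q}\right),$$
*with absolute implied constants.*

*Proof.* The lower bound is Theorem 1 with $\nu\ge N^{1/3}\ge2$. For the upper bound, $N\ge M^3\ge8$ gives $(M+1)(20NM)^r\le N^{4r}$. The query bound of Theorem 3 is at most $(Nk^s)^{c_0}$ for an absolute $c_0\ge2$. Take $c=2c_0$ and
$$r=\Big\lfloor\frac{\log S}{4\log N}\Big\rfloor,\qquad s=\Big\lfloor\frac{\log Q}{2c_0\log k}\Big\rfloor.$$
Both are at least $1$, and both budgets are respected. ∎

For $k=2$ and $N=M^3$, constant amplification requires $\log S\,\log Q=\Omega(M\log M)$ whenever $S\ge 2$ and $Q\ge N$. Conversely, $r=\lceil\sqrt{M/\log M}\rceil$ and $s=\lceil\sqrt{M\log M}\rceil$ give $\alpha=10$ with $S+Q=\exp\mathcal O(\sqrt{M\log M})$.

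### 5.2 Polynomial Time and Nondeterminism

At polynomial budgets, and with $k\le N$, exhaustive search is unnecessary. The next statement is a routine adaptation of the counterexample analysis of Rivest and Schapire (1993).

**Proposition 1.** *Let $s\ge1$ be an integer and $\alpha\ge\max(1,4M/s)$. There is a deterministic learner with amplification $\alpha$ whose hypotheses are WDFSAs with at most $Nk^s$ states. It runs in time polynomial in $N$, $M$ and $k^s$, with real operations at unit cost.*

*Proof.* See App. B. ∎

Take $s=\lceil\log_kN\rceil$ and compare with Theorem 1. For $N\ge\max(k,M^3)$, the best amplification in polynomial time is $\Theta(1+M/\log_kN)$, with constants that depend on the polynomial.

Finally, the lower bound fails for nondeterministic hypotheses, even though the oracle is close to a deterministic automaton.

**Theorem 4** (Nondeterministic hypotheses). *Let $\eta\le1/(20M)$, and allow arbitrary WFSAs as hypotheses. Then a deterministic learner attains amplification $50$ with $(kNM)^{\mathcal O(1)}$ queries and hypotheses of $(kNM)^{\mathcal O(1)}$ states.*

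*Proof.* See App. C. ∎

## 6 Conclusion

An arbitrarily small error in the oracle changes what an $\mathbf L^*$-style algorithm can guarantee. For $N\ge M^3$ and budgets above a fixed polynomial, we determine the unavoidable amplification of that error up to a constant factor. Queries and states enter only through the product of their logarithms. For small errors, nondeterministic hypotheses remove the dependence on string length.

## Limitations

We measure the worst error over strings of bounded length, and the oracle chooses the counterexamples. The lower bound does not address average error under the model's distribution. The upper bounds assume positive languages, and their hypotheses need not be normalized. We do not determine the optimal amplification when $N$ is small compared with $M$. Theorems 3 and 4 bound queries and states, but not running time. Whether the entire trade-off can be attained in time polynomial in $S$ and $Q$ remains open.

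## A Proof of Theorem 3

Let $\mathcal G$ witness that $L$ is $(N,\eta)$-regular. Its language is positive, so its accessible part is complete. Give this part the initial value $f_{\mathcal G}(\varepsilon)$. Give the $c$-arc leaving the state of $u$ the value $f_{\mathcal G}(uc)-f_{\mathcal G}(u)$, which is well defined by (1). We call these the **true values**. Along any string $w$, they sum to $f_{\mathcal G}(w)$.

### A.1 Termination

**Line 11 runs at most $kN$ times.** An increment is within $2\eta$ of the true value of its arc. Two increments of the same arc are therefore within $4\eta$ of each other. Hence the members of $V$ come from distinct arcs.

**The set $\mathcal C$ is never empty.** Fix $V$. Round the true values to the nearest grid points, and replace by $0$ every arc value that is then more than $7\eta$ from all members of $V$. After padding with inaccessible states, this gives some $g^\circ\in\mathrm{Cand}(V)$.

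Suppose that line 13 is reached with the string $w$. Every increment of $w$ is within $4\eta$ of a member of $V$. So the rounded value of every arc on its path is within $6\eta+\gamma/2\le7\eta$ of a member of $V$, and was not replaced. Consequently,
$$|g^\circ(w)-f(w)|\le(M+1)\gamma/2+\eta\le2\eta,$$
and $g^\circ$ is kept.

**Line 13 removes at least $\delta|\mathcal C|$ candidates.** Suppose first that $|f(w)-F(w)|>2\eta$. At least half of the values $g(w)$ equal the median $F(w)$ or lie on the side of it opposite to $f(w)$. All those candidates are removed.

Suppose instead that $|f(w)-F(w)|\le2\eta$. Then $w$ cannot come from line 8, because Theorem 2 would give $|f_{\mathcal A_F}(w)-f(w)|\le\alpha\eta$. So $w$ comes from line 5. Each of the more than $\delta|\mathcal C|$ inaccurate candidates has $|g(w)-f(w)|>2\eta$ and is removed.

Together, these three facts show that some hypothesis is eventually accepted.

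### A.2 Number of Queries

There are at most $1+kN(14M+1)\le16kNM$ allowed arc values and at most $4M+1$ initial values. Thus
$$|\mathrm{Cand}(V)|\le(4M+1)(16kN^2M)^{kN}.$$
For each of the at most $kN+1$ values of $V$, line 13 runs at most $\delta^{-1}\log|\mathrm{Cand}(V)|$ times. An iteration asks at most $M+2$ queries. The total is
$$\mathcal O\big(\delta^{-1}k^2N^2M\log(kNM)\big)=(NMk^s)^{\mathcal O(1)}.$$
The bound on $S$ is that of Theorem 2. ∎

## B Proof of Proposition 1

Put $f_u(v)=f(uv)-f(u)$. The learner keeps a prefix set $P$ and a suffix set $U$, both initially $\{\varepsilon\}$. Write $u\approx u'$ if $|f_u(v)-f_{u'}(v)|\le4\eta$ for all $v\in U$. By (1), this holds whenever $u,u'$ reach the same state of $\mathcal G$.

While some $ux$, with $u\in P$ and $x\in\Sigma^s$, is related to no member of $P$, add it to $P$. Distinct members reach distinct states of $\mathcal G$, so $|P|\le N$.

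The hypothesis has states $(u,y)$ with $u\in P$ and $|y|<s$. It starts at $(\varepsilon,\varepsilon)$ and stores symbols in $y$, all with log-weight $0$. When a block $x\in\Sigma^s$ is complete, it moves to $(u',\varepsilon)$ for a chosen $u'\in P$ with $u'\approx ux$. This arc has log-weight $f(ux)-f(u')$. The final log-weight of $(u,y)$ is $f(uy)$.

Let $w=x_1\cdots x_my$ be a counterexample, with $|x_j|=s$ and $|y|<s$. Let $u_0,\dots,u_m$ be the prefixes visited at the block boundaries, and put $v_j=x_{j+1}\cdots x_my$. Telescoping gives
$$f(w)-f_{\mathcal A}(w)=\sum_{j=1}^m\big[f_{u_{j-1}x_j}(v_j)-f_{u_j}(v_j)\big].$$
The left side exceeds $4\eta m$ in absolute value, so some term exceeds $4\eta$ in absolute value. Add its $v_j$ to $U$ and repeat the construction. This permanently rules out $u_{j-1}x_j\approx u_j$.

There are at most $N^2k^s$ such relations, and hence at most that many counterexamples. All queried strings have length at most $Ns+M$, so each round takes polynomial time. ∎

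## C Proof of Theorem 4

Run Algorithm 1 with $r=s=1$, changing only the hypothesis in line 7. By the argument of App. A, it suffices to build a WFSA of polynomial size whose log-weights are within $48\eta$ of $F$ on $\Sigma^{\le M}$. All strings below lie in this set.

**Clipping.** Let $h=f_{\mathcal A_F}$. Theorem 2 gives $|h-F|\le8\eta M$. The median $F$ takes values in $\gamma\mathbb Z$, and so does $h$. For $g\in\mathcal C$, define
$$\tilde g(w)=\begin{cases}g(w)&\text{if }|g(u)-h(u)|\le12\eta M\text{ for every prefix }u\text{ of }w,\\ h(w)&\text{otherwise.}\end{cases}$$
A WDFSA of polynomial size generates $e^{\tilde g}$. It runs $\mathcal A_F$ and $g$ in parallel, using the weights of $\mathcal A_F$. It stores the current difference $g(u)-h(u)$, which takes at most $24M^2+1$ values, until it overflows and a permanent flag is set. The change in this difference is determined by the two states and the next symbol. Unless the flag is set, the stored difference is added to the final log-weight.

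We always have $|\tilde g(w)-F(w)|\le20\eta M\le1$. Call $g$ *good for $w$* if it is accurate on every prefix of $w$. In that case there is no overflow, and $|\tilde g(w)-F(w)|\le4\eta$. A uniform $g\in\mathcal C$ fails to be good for $w$ with probability at most $(M+1)\delta\le1/(2M)$.

**Averaging.** Hoeffding's (1963) inequality states that the mean of $R$ independent variables in $[0,1]$ exceeds its expectation by $t$ or more with probability at most $e^{-2Rt^2}$. Take $t=1/(2M)$ and $R=\lceil2M^2(M+1)\log k\rceil$. There are fewer than $k^{M+1}$ strings. Hence there are $g_1,\dots,g_R\in\mathcal C$ such that, for every $w$, at most $R/M$ of them fail to be good.

Let $\mathcal A$ be the disjoint union of the automata for the $e^{\tilde g_i}$, with initial weights divided by $R$. Fix $w$ and put $z_i=\tilde g_i(w)-F(w)$. Then $|z_i|\le1$, and the mean of the $|z_i|$ is at most $4\eta+20\eta=24\eta$. By Jensen's inequality, and since $e^z\le1+2|z|$ for $|z|\le1$,
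$$-24\eta\ \le\ \log\Big(\frac1R\sum_{i=1}^Re^{z_i}\Big)\ \le\ 48\eta.$$
The middle expression is $f_{\mathcal A}(w)-F(w)$. ∎
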